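# Oracle inequalities with a square-root dimension term for regression with spherically symmetric noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the aggregation of arbitrary estimators of a regression function when the errors are spherically symmetric and their distribution is unknown. Each estimator takes its values in a linear model with dimension $d_m$ and weight $x_m$. Assuming only a finite variance, we prove an oracle inequality with leading constant $1+O((d_m+x_m)/n)$. For every variance mixture of normal distributions, the usual remainder $d_m+x_m$ is reduced to $x_m+\min(d_m,x_m\sqrt{d_m})$. The same reduction holds for every spherically symmetric density when the estimators use only half of the empirical Fourier coefficients. Lower bounds show that the orders of the two correction terms cannot be improved in general.

**Keywords** Aggregation · Model selection · Oracle inequality · Spherically symmetric distribution · Unknown variance

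## 1 Introduction

Consider the regression model

$$Y=S+\xi ,\tag{1}$$

where $S=(S(1/n),\dots,S(n/n))'$ collects the values of an unknown function and $\xi$ has a spherically symmetric density on $\mathbb R^n$. Outside the normal case the components of $\xi$ are dependent. Standard examples are the multivariate Student distributions, other variance mixtures of normal distributions, and the Kotz distributions. The loss is $\|\cdot\|_n^2=\|\cdot\|^2/n$, where $\|\cdot\|$ is the Euclidean norm.

Fourdrinier and Pergamenshchikov (2007) extended the penalization method of Barron et al. (1999) to this model and to arbitrary estimators $\tilde S_m$ with values in linear spaces of dimension $d_m$. Under an exponential tail condition with known constants, their Theorem 1 and its corollary give

$$\mathbf E_S\|\tilde S_{\tilde m}-S\|_n^2\le\min_m\Big\{3\,\mathbf E_S\|\tilde S_m-S\|_n^2+8\kappa\frac{l_md_m}{n}\Big\}+\frac{\mu^*}{n},\qquad l_m\ge1 .\tag{2}$$

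The purpose of allowing general estimators is to benefit from Stein-type improvements on least squares. Such an improvement is at most $\varsigma d_m/n$, where $\varsigma=\mathbf E\,\xi_1^2$. It is therefore hidden in (2), both by the factor 3 and by the penalty.

Later results for arbitrary estimators keep these two features. Konev and Pergamenchtchikov (2010) treat correlated Gaussian noise. Baraud et al. (2014) treat Gaussian noise of unknown variance, with a leading constant larger than one and a remainder at least proportional to $d_m$.

Sharper inequalities are known for estimators of a special form:

- least squares estimators (Leung and Barron 2006, and Giraud 2008 for unknown variance);
- affine estimators (Dalalyan and Salmon 2012; Bellec 2018; Peng 2026);
- shrunken weighted least squares estimators (Pchelintsev and Pergamenshchikov 2018);
- Lipschitz estimators in Gaussian noise of known variance (Bellec and Zhang 2021).

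In this paper the estimators are arbitrary, the models need not be nested, and no bound on the scale or the tails of the noise is assumed. We replace the factor 3 by $1+C(d_m+x_m)/n$, where $x_m$ is a weight which may be as small as a multiple of $\ln(\mathrm ed_m)$. For a wide class of error distributions we also replace the penalty by $Cx_m\sqrt{d_m}\,\varsigma/n$. Only the dimension of the model under comparison enters the bound, and the remainder is negligible with respect to the Stein effect in that model.

The estimator is obtained from the minimax theorem, in the manner of Wald (1950). We use the link between Bayes risk and Fisher information due to Brown (1971), integration by parts as in Stein (1981), and mixtures of marginal densities as in George (1986). A negative quadratic term absorbs the linear noise term, as it does in $Q$-aggregation (Dai et al. 2012). Each model has its own residual variance, as in Baraud et al. (2014). The main new steps are Lemma 2, which localizes the bound to one model, and Proposition 1, in which the first-order effect of the unknown scale cancels.

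Section 2 contains the oracle inequalities, and Sect. 3 proves the estimate on which the main one rests. Section 4 gives the application to improved estimators under arbitrary spherical noise. Lower bounds are in Sect. 5 and conclusions in Sect. 6. Technical results are collected in Sect. 7.

## 2 Aggregation method

Let $(\mathcal D_m)_{m\in\mathcal M}$ be a finite family of linear subspaces of $\mathbb R^n$, with repetitions allowed, and let $d_m=\dim\mathcal D_m\ge1$. Write $P_m$ for the orthogonal projector onto $\mathcal D_m$, $P_m^\perp=I-P_m$ and $S_m=P_mS$. Each $\tilde S_m$ is a measurable function of $Y$ with values in $\mathcal D_m$. Fix weights such that

$$x_m\ge1,\qquad\sum_{m\in\mathcal M}d_m\mathrm e^{-x_m}\le1 .\tag{3}$$

For an integer $\nu\ge0$, let $\mathcal S_\nu$ be the class of distributions on $\mathbb R^n$ which have a density and a finite variance $\varsigma$, and which are the law of the first $n$ coordinates of a spherically symmetric vector in $\mathbb R^{n+\nu}$. Thus $\mathcal S_0$ consists of all spherically symmetric densities with finite variance. The class $\mathcal S_\infty=\bigcap_\nu\mathcal S_\nu$ contains every variance mixture of normal distributions with finite variance. With the convention $1/0=\infty$, put

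$$r_m=x_m+d_m\min\Big(1,\frac{x_m}{\sqrt{d_m\wedge\nu}}\Big).$$

We always have $r_m\le d_m+x_m$. For $\nu\ge d_m$ we have $r_m=x_m+\min(d_m,x_m\sqrt{d_m})$. The letter $C$ denotes absolute constants which may change from line to line.

**Theorem 1** *There are absolute constants $c_0,C>0$ with the following property. Assume that $d_m+x_m\le c_0n$ for all $m$, and let $\nu\in\{0,1,\dots,\infty\}$. Then there is an estimator $S^*$ such that, for every $S\in\mathbb R^n$ and every error distribution in $\mathcal S_\nu$,*

$$\mathbf E_S\|S^*-S\|_n^2\le\min_{m\in\mathcal M}\Big\{\mathbf E_S\|\tilde S_m-S\|_n^2+C\,\frac{d_m+x_m}{n}\,\|S-S_m\|_n^2+C\,\frac{\varsigma\,r_m}{n}\Big\}.\tag{4}$$

Since $\|S-S_m\|\le\|S-\tilde S_m\|$, the leading constant is at most $1+C(d_m+x_m)/n$. The estimator depends on the error distribution only through $\nu$.

The same method covers models of any dimension under the condition used for (2):

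$\mathcal H_1$) *for known $\mu_0,\mu_1>0$ and some $M^*>0$, we have $\mathbf P(\sum_{j\le k}\xi_j^2>b)\le M^*\mathrm e^{\mu_0k-\mu_1b}$ for all $k\le n$ and $b>0$.*

**Theorem 2** *Put $\kappa=(2\mu_0+1)/\mu_1$. There is an estimator $S^*$ such that, for every $S$ and every spherically symmetric density satisfying $\mathcal H_1$),*

$$\mathbf E_S\|S^*-S\|_n^2\le\min_{m\in\mathcal M}\Big\{\mathbf E_S\|\tilde S_m-S\|_n^2+C\kappa\frac{d_m+x_m}{n}\Big\}+C\kappa\frac{M^*}{n}.$$

*Remark 1* The weights in (2) satisfy $\sum_m\mathrm e^{-l_md_m}\le l_\infty$, so $x_m=2l_md_m+\ln\max(1,l_\infty)$ satisfies (3). Theorem 2 thus lowers the factor 3 to 1 in the whole setting of (2). Theorem 1 also removes $\mathcal H_1$), and it reduces the order of the remainder whenever $x_m=o(\sqrt{d_m\wedge\nu})$.

*Remark 2* Inequality (4) with $\nu=\infty$ also holds for the class of Kotz densities proportional to $\|z\|^{2q}\mathrm e^{-\|z\|^2/2\sigma^2}$, with $q\ge0$ given and $\sigma>0$ unknown. The constants then depend on $q$ (see Sect. 7.3).

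### 2.1 Reduction to a Bayes problem

By Lemma 3 in the Appendix, it suffices to prove the bounds on average under finitely supported priors. We therefore introduce a random parameter $\theta$ which determines $S$, a label $J\in\mathcal M$ and the conditional law of $\xi$. The pair $(S,J)$ takes finitely many values, and $\mathbf E[\xi\mid\theta]=0$. We assume that, for every orthogonal projector $Q$ of rank at most $k$,

$$\mathbf P\big(\|Q\xi\|^2>v(k+z)\mid\theta\big)\le L\mathrm e^{-z},\qquad z\ge0,\tag{5}$$

where $v>0$ and $L\ge1$ are functions of $\theta$ with $\mathbf E\,Lv<\infty$. Set

$$\bar S=\mathbf E[S\mid Y],\qquad\rho_m=\|P_m^\perp\bar S\|,\qquad\mathcal R=\mathbf E\|\bar S-S\|^2-\mathbf E\|\tilde S_J-S\|^2 .$$

Let $K$ be a label whose conditional law given $(\theta,Y)$ is the posterior law of $J$ given $Y$. Then $(Y,K)$ and $(Y,J)$ have the same distribution. For a fixed $m$ write

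$$\mathbf E_mF=\mathbf E[F\mathbf 1_{J=m}],\qquad\mathsf E_1=\mathbf E[\,\cdot\mid Y,J=m],\qquad\mathsf E_2=\mathbf E[\,\cdot\mid Y].$$

For a function $F$ of $(\theta,Y)$ we have $\mathbf E_m\mathsf E_1F=\mathbf E_mF$ and $\mathbf E_m\mathsf E_2F=\mathbf E[F\mathbf 1_{K=m}]$. With $b_i=\mathsf E_iP_m\xi$, define

$$I_m=\mathbf E_m\Big[\|b_1\|^2-\|b_2\|^2+2\mathsf E_2\|P_m\xi\|^2-2\mathsf E_1\|P_m\xi\|^2\Big].$$

Jensen's inequality and (5) give the rough bound

$$I_m\le2\,\mathbf E\big[\|P_m\xi\|^2\mathbf 1_{K=m}\big]\le2(d_m+x_m)\mathbf E[v\mathbf 1_{K=m}]+2\mathrm e^{-x_m}\mathbf E\,Lv .\tag{6}$$

**Lemma 1** *We have $\mathcal R\le\sum_mI_m+2\mathbf E\langle\xi,S_K\rangle-\mathbf E\rho_K^2$.*

*Proof* Split $\bar S-S=\mathbf E[\xi\mid Y]-\xi$ along $\mathcal D_K$ and its orthogonal complement, and condition on $(Y,K)$. This gives

$$\mathbf E\|\bar S-S\|^2=\sum_m\mathbf E_m\big[\mathsf E_2\|P_m\xi\|^2-\|b_2\|^2\big]+\mathbf E\|P_K^\perp S\|^2-\mathbf E\rho_K^2 .$$

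A conditional mean minimizes the quadratic risk, so

$$\mathbf E\|\tilde S_J-S\|^2\ge\sum_m\mathbf E_m\big[\mathsf E_1\|P_m\xi\|^2-\|b_1\|^2\big]+\mathbf E\|P_J^\perp S\|^2 .$$

Finally, expand the identity $\mathbf E\|P_K^\perp Y\|^2=\mathbf E\|P_J^\perp Y\|^2$ and use $\mathbf E\langle\xi,S_J\rangle=0$ to get

$$\mathbf E\|P_K^\perp S\|^2-\mathbf E\|P_J^\perp S\|^2=2\mathbf E\langle\xi,S_K\rangle+\mathbf E\|P_K\xi\|^2-\mathbf E\|P_J\xi\|^2 .$$

The three relations prove the lemma. □

### 2.2 The linear term

Put $w_m=\lceil d_m+x_m\rceil$. By (3), $\ln w_m\le3x_m$ and $w_m\mathrm e^{-2x_m}\le3d_m\mathrm e^{-x_m}$. The point of the next lemma is that the weight of one model is never multiplied by the dimension of another.

**Lemma 2** *We have*

$$2\mathbf E\langle\xi,S_K\rangle\le\tfrac12\mathbf E\rho_K^2+C\,\mathbf E\,v\big(\sqrt{w_Kx_K}+\sqrt{w_Jx_J}+L\big).$$

*Proof* For each value $i$ taken by the $w_m$, let $T_i$ be a point closest to $S$ among the $S_a$ with $w_a\le i$. Let $Q_{ma}$ be the projector onto $\mathcal D_m+\mathcal D_a$, and put $U_m=\max\{\|Q_{ma}\xi\|:w_a\le w_m\}$.

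If $T_{w_m}=S_a$ and $Q=Q_{ma}$, then

$$\|QS-T_{w_m}\|\le\|QS-S_m\|\le\|QS-P_m\bar S\|\le\|Q(S-\bar S)\|+\rho_m .$$

The last expression also bounds $\|QS-\bar S\|$. Hence

$$\max\big(\|T_{w_m}-\bar S\|,\|S_m-\bar S\|\big)\le2\big(\rho_m+U_m+\mathbf E[U_m\mid Y]\big).\tag{7}$$

Let $Z_m$ and $Z_{ij}$ be the norms of the projections of $\xi$ on the spans of $S_m-T_{w_m}$ and $T_i-T_j$, respectively. Define

$$\Xi=\sum_m(U_m^2-4vw_m)_++\sum_mw_m(Z_m^2-3vx_m)_++\sum_{i,j}(i+j)\big(Z_{ij}^2-5v\ln(i+j)\big)_+ .$$

The maximum defining $U_m$ involves at most $\mathrm e^{w_m}$ projectors, each of rank at most $2w_m$. So (5) yields

$$\mathbf E\,\Xi\le\Big(\sum_m\mathrm e^{-w_m}+\sum_mw_m\mathrm e^{-2x_m}+\sum_{i,j\ge2}(i+j)^{-3}\Big)\mathbf E\,Lv\le C\,\mathbf E\,Lv .$$

Write $\bar v=v+\mathbf E[v\mid Y]$ and $\bar\Xi=\Xi+\mathbf E[\Xi\mid Y]$. Since $T_{w_J}$ is a function of $\theta$,

$$\mathbf E\langle\xi,S_K\rangle=\mathbf E\langle\xi,S_K-T_{w_K}\rangle+\mathbf E\langle\xi,T_{w_K}-T_{w_J}\rangle .$$

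By (7), each of these two scalar products is at most a product $ZD$ of nonnegative variables with

$$Z^2\le5vy+\Xi/w,\qquad D^2\le C(\rho_K^2+\rho_J^2+\bar vw+\bar\Xi).$$

Here $(w,y)=(w_K,x_K)$ for the first product and $(w,y)=(w_K+w_J,\ln(w_K+w_J))$ for the second. In both cases $1\le y\le w$, and therefore

$$2ZD\le\tfrac18(\rho_K^2+\rho_J^2)+C\big(Z^2+\bar\Xi+Z\sqrt{\bar vw}\big)\le\tfrac18(\rho_K^2+\rho_J^2)+C\big(\bar v\sqrt{wy}+\bar\Xi\big).$$

In both cases also $\sqrt{wy}\le C(\sqrt{w_Kx_K}+\sqrt{w_Jx_J})$. Now take expectations. We have $\mathbf E\rho_J^2=\mathbf E\rho_K^2$, and for any function $\psi$ both $\mathbf E[v\mid Y]\psi(J)$ and $\mathbf E[v\mid Y]\psi(K)$ have expectation $\mathbf E\,v\psi(K)$. The lemma follows. □

### 2.3 Proofs of the oracle inequalities

*Proof of Theorem 2* Let $\theta$ consist of $S$, $J$ and the error density. Condition $\mathcal H_1$) and spherical symmetry give (5) with $v=\kappa$ and $L=\max(1,M^*)$. Since $K$ and $J$ have the same law, Lemmas 1 and 2 together with (6) give $\mathcal R\le C\kappa\,\mathbf E(w_J+M^*)$. Now apply Lemma 3. □

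For Theorem 1 we may take $\nu$ finite, because $\nu=n$ and $\nu=\infty$ give the same $r_m$. Let $\eta$ consist of the first $n$ coordinates of a uniform point on the sphere of radius $\sqrt{n+\nu}$ in $\mathbb R^{n+\nu}$. Any distribution in $\mathcal S_\nu$ is that of

$$\xi=\sqrt\vartheta\,\eta ,$$

where $\vartheta>0$ is independent of $\eta$ and $\mathbf E\vartheta=\varsigma$. From now on $\theta=(S,J,\vartheta)$, and $\eta$ is independent of $\theta$. By Lemma 4(a) in the Appendix, (5) holds with $v=C\vartheta$ and $L=C$. Put

$$\tau_m=\frac{\|P_m^\perp Y\|^2}{n-d_m},\qquad\beta_m=\frac{\|P_m^\perp S\|^2}{n-d_m}.$$

Choose a unit vector $\zeta_m=\zeta_m(S)$ orthogonal to $\mathcal D_m$ with $P_m^\perp S=\|P_m^\perp S\|\zeta_m$. Projecting $Y$ on the orthogonal complement of $\mathcal D_m+\mathbb R\zeta_m$ gives

$$(n-d_m)\tau_m\ge\vartheta\big(\|P_m^\perp\eta\|^2-\langle\eta,\zeta_m\rangle^2\big).\tag{8}$$

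Take $c_0$ small. By Lemma 4(b), the event $\vartheta>8\tau_m$ has conditional probability at most $C\mathrm e^{-n/C}\le C\mathrm e^{-2x_m}$ given $\theta$. As $\tau_m$ is a function of $Y$, we have $\mathbf E[\tau_m\mathbf 1_{K=m}]=\mathbf E_m\tau_m$. Therefore

$$\mathbf E[\vartheta\mathbf 1_{K=m}]\le C\,\mathbf E_m(\vartheta+\beta_m)+C\mathrm e^{-2x_m}\mathbf E\vartheta .\tag{9}$$

The following refinement of (6) is proved in Sect. 3.

**Proposition 1** *Suppose that $\theta$ takes finitely many values and that $\delta_m=x_m/\sqrt{d_m\wedge\nu}\le1/16$. Then*

$$I_m\le Cd_m\,\mathbf E_m\Big[\delta_m\vartheta+\beta_m+\frac{\rho_m^2}{n}\Big]+Cd_m\mathrm e^{-x_m}\mathbf E\vartheta .$$

*Proof of Theorem 1* If $\delta_m>1/16$, then $w_m\le Cr_m$ and we use (6) and (9). Otherwise we use Proposition 1. In both cases

$$I_m\le C\,\mathbf E_m\big[r_m\vartheta+w_m\beta_m+c_0\rho_m^2\big]+Cd_m\mathrm e^{-x_m}\mathbf E\vartheta .$$

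Moreover $\sqrt{w_mx_m}\le Cr_m$, and (9) gives $\mathbf E\,\vartheta r_K\le C\,\mathbf E[r_J\vartheta+w_J\beta_J]$. By Lemmas 1 and 2, (3) and $r_m\ge1$,

$$\mathcal R\le C\,\mathbf E[r_J\vartheta+w_J\beta_J]+\big(Cc_0-\tfrac12\big)\mathbf E\rho_K^2 .$$

The constant $C$ does not change when $c_0$ is decreased, so we can make the last term nonpositive. This is the averaged form of (4).

If $\nu\ge1$, then $\eta$ has a density, and we apply Lemma 3 to the set of triples $(S,m,\vartheta)$. This gives a single estimator satisfying the bound for each $m$ and each fixed $\vartheta>0$. Integration over $\vartheta$ gives (4).

If $\nu=0$, we apply Lemma 3 to the triples formed by $S$, $m$ and the error density. Then $\vartheta$ may take infinitely many values, but Proposition 1 is not used. □

## 3 Risk difference within a model

This section proves Proposition 1. We drop the index $m$ from $P,d,x,\delta,\tau,\beta,\rho,\zeta$ and put

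$$n'=n-d\ge d,\qquad\epsilon=(d\wedge\nu)^{-1/2},\qquad B=d\,\mathbf E_m\big[\delta\vartheta+\beta+\rho^2/n\big]+d\mathrm e^{-x}\mathbf E\vartheta .$$

Thus $\delta=\epsilon x$, $16x\le\sqrt{d\wedge\nu}$, and $\tau>0$ almost surely. We must show that $I_m\le CB$.

*Step 1: fluctuations of the noise.* Let $\omega,\tilde\omega$ be the functions of Lemma 4(d), evaluated at $\eta$. Put $\chi=\tilde\omega\|P\eta\|^2-\omega d$ and $Z=\langle\eta,\zeta\rangle$. Let $W$ be the smallest number such that

$$\begin{aligned}\max\big(|\chi|,\ |\|P\eta\|^2-d|,\ |\omega^2\|P\eta\|^2-d|\big)&\le\epsilon dW,\\ \max\big((\omega-1)^2\|P\eta\|^2,\ (\|P\eta\|-\sqrt d)^2\big)&\le\epsilon^2dW,\\ \big|\|P^\perp\eta\|^2/n'-1\big|+\epsilon Z^2&\le\epsilon W .\end{aligned}\tag{10}$$

By Lemma 4(c), (d) and Hölder's inequality, $\mathbf E[W^p\mid\theta]\le(Cp)^p$ for $2\le p\le4x$. Take $p=2x$ in the inequality $(W-c)_+\le W^p/c^{p-1}$, and note that $\tau\le2\beta+2\vartheta(1+W)$. For an absolute constant $C_1$ we obtain

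$$\mathbf E[(W-C_1x)_+\mid\theta]\le C\mathrm e^{-x},\qquad\mathbf E[\tau(1+W^2)\mid\theta]\le C(\vartheta+\beta).\tag{11}$$

We also have

$$-\epsilon\vartheta W\le\tau-\vartheta\le\langle P^\perp S,Y\rangle/n'+\epsilon\vartheta W+\epsilon\tau .\tag{12}$$

The left inequality follows from (8). For the right one, write $n'\tau=\langle P^\perp S,Y\rangle+\vartheta\|P^\perp\eta\|^2+\langle\xi,P^\perp S\rangle$ and observe that

$$\langle\xi,P^\perp S\rangle=\sqrt\vartheta Z\big(\langle\zeta,Y\rangle-\sqrt\vartheta Z\big)\le|Z|\sqrt{n'\vartheta\tau}\le\epsilon n'(\vartheta Z^2+\tau).$$

*Step 2: posterior quantities.* Let $A=\{\vartheta\ge\delta\tau\}$. For $i=1,2$ define the following functions of $Y$:

$$a_i=\mathsf E_i[\omega P\xi\,\mathbf 1_A],\qquad t_i=\frac{\mathsf E_i[\vartheta\mathbf 1_A]}{\tau},\qquad g_i=\mathsf E_i\Big(1-\frac\vartheta\tau\Big)_+,\qquad h_i=\frac{\epsilon\,\mathsf E_i[\vartheta W]}{\tau}.$$

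Put also $h_0=\epsilon\,\mathsf E_1W$ and

$$H=\delta+h_0+h_1+h_2+g_1+g_2^2 .$$

It is essential that $g_2$ enters $H$ only through its square. By (12),

$$1-g_i\le\mathsf E_i\vartheta/\tau\le1-g_i+h_i,\qquad1-g_i-\delta\le t_i\le1+h_i .\tag{13}$$

We claim that

$$d\,\mathbf E_m[\tau H]\le CB .\tag{14}$$

The terms $\delta$, $h_0$ and $h_1$ are covered by (11) and $\mathbf E[W\mid\theta]\le C$. For $h_2$, use (9) and

$$\mathbf E_m[\tau h_2]=\epsilon\,\mathbf E[\vartheta W\mathbf 1_{K=m}]\le C_1\delta\,\mathbf E[\vartheta\mathbf 1_{K=m}]+C\mathrm e^{-x}\mathbf E\vartheta .$$

For $g_1$, the left inequality in (12) gives

$$\mathbf E_m[\tau g_1]\le\mathbf E_m[\tau-\vartheta+\epsilon\vartheta W]\le\mathbf E_m[\beta+C\epsilon\vartheta].$$

For $g_2$, (13) and the right inequality in (12) give $g_2\le\rho/\sqrt{n'\tau}+2h_2+\epsilon$. Since $g_2\le1$, it follows that $g_2^2\le\rho^2/(n'\tau)+4h_2+2\epsilon$. This proves (14).

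*Step 3: a pointwise inequality.* Let $\Gamma=a_1/t_1-a_2/t_2$ when $t_1>0$, in which case $t_2>0$ too. Otherwise let $\Gamma=0$. We have $I_m=2\mathbf E_mG$, where

$$G=\tfrac12\big(\|b_1\|^2-\|b_2\|^2\big)+\mathsf E_2\|P\xi\|^2-\mathsf E_1\|P\xi\|^2 .$$

We show that

$$G\le\langle a_1,\Gamma\rangle+t_1\|\Gamma\|^2+Cd\tau H .\tag{15}$$

From (10), (13) and the Cauchy–Schwarz inequality,

$$\max(\|a_i\|^2,\|b_i\|^2)\le d\tau(1+2h_i),\qquad\|a_1\|^2\le d\tau t_1(1+h_0),\tag{16}$$

$$\mathsf E_2\|P\xi\|^2-\mathsf E_1\|P\xi\|^2\le d\tau(g_1-g_2+h_1+2h_2).\tag{17}$$

The second line of (10) gives $\|P\xi-\omega P\xi\mathbf 1_A\|\le2\epsilon\sqrt{d\vartheta W}+\sqrt{d\delta\tau}\,\mathbf 1_{A^c}$. Since $\mathsf E_i\mathbf 1_{A^c}\le2g_i$,

$$\|b_i-a_i\|\le2\sqrt{d\tau}\big(\sqrt{\epsilon h_i}+g_i\sqrt\delta\big)\le C\sqrt{d\tau}\,H .\tag{18}$$

Suppose first that $h_0+h_1+h_2>1$. Then (16) and (17) give $G\le Cd\tau H$. Also $\langle a_1,\Gamma\rangle+t_1\|\Gamma\|^2\ge-d\tau(1+h_0)/4$ by (16). So (15) holds.

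Suppose now that $h_0+h_1+h_2\le1$. By (16)–(18),

$$G\le\langle a_1,a_1-a_2\rangle-d\tau g_2+Cd\tau H .\tag{19}$$

If $t_1=0$, then $a_1=0$ and (15) follows. Otherwise

$$\langle a_1,a_1-a_2\rangle=(t_1-t_2)\frac{\|a_1\|^2}{t_1}+\langle a_1,\Gamma\rangle+(t_2-1)\langle a_1,\Gamma\rangle .$$

By (13) and (16), the first term on the right is at most

$$d\tau(1+h_0)(g_2+\delta+h_1)\le d\tau g_2+Cd\tau H .$$

The third term is at most

$$t_1\|\Gamma\|^2+(t_2-1)^2\frac{\|a_1\|^2}{4t_1}\le t_1\|\Gamma\|^2+Cd\tau H ,$$

because $|t_2-1|\le g_2+\delta+h_2$. On substitution in (19) the terms $d\tau g_2$ cancel, and (15) is proved.

*Step 4: integration by parts.* Let $\pi_\theta$ be the prior mass of $\theta$ and $f_\theta$ the conditional density of $Y$. Define

$$u_1(y)=\sum_{\theta:J=m}\pi_\theta\,\vartheta f_\theta(y)\mathbf 1_{\vartheta\ge\delta\tau(y)},\qquad u_2(y)=\sum_\theta\pi_\theta\,\vartheta f_\theta(y)\mathbf 1_{\vartheta\ge\delta\tau(y)} .$$

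Let $f_1$ and $f_2$ be the corresponding sums of $\pi_\theta f_\theta$. Let $\nabla$ and $\Delta$ denote the gradient and the Laplacian along $\mathcal D_m$. The function $\tau$ is constant along $\mathcal D_m$, so the indicators are not differentiated, and

$$u_i=f_i\tau t_i,\qquad\nabla u_i=-f_ia_i,\qquad\Delta u_i=f_i\,\mathsf E_i[\chi\mathbf 1_A].$$

On $\{u_1>0\}$ put $\ell=\ln(u_2/u_1)\ge0$, so that $\Gamma=\tau\nabla\ell$. Integration by parts, justified in Sect. 7.4, gives the following identities, with integrals taken over $\{u_1>0\}$:

$$\begin{aligned}-\int\tau\langle\nabla u_1,\nabla\ell\rangle&=\int\tau\ell\,\Delta u_1=\mathbf E_m[\mathbf 1_A\tau\chi\ell]=:F_1,\\ \int\tau\frac{u_1}{u_2}\langle\nabla u_2,\nabla\ell\rangle&=\int\tau\frac{u_1}{u_2}\Delta u_2=\mathbf E\Big[\mathbf 1_A\tau\chi\frac{u_1}{u_2}\Big]=:F_2 .\end{aligned}\tag{20}$$

The first left-hand side is $\mathbf E_m\langle a_1,\Gamma\rangle$. The sum of the two is $\int\tau u_1\|\nabla\ell\|^2=\mathbf E_m[t_1\|\Gamma\|^2]$. By (14) and (15),

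$$I_m\le4F_1+2F_2+CB .$$

To bound $F_1$, use $|\chi|\le\epsilon dW$ and $W\ell\le xW+W^2+\mathrm e^{\ell-x}$. Since $\tau\le\vartheta/\delta$ on $A$,

$$\mathbf E_m[\mathbf 1_A\tau\mathrm e^\ell]\le\delta^{-1}\mathbf E_m[\mathbf 1_A\vartheta\,u_2/u_1]\le\delta^{-1}\int u_2\le\delta^{-1}\mathbf E\vartheta .$$

Together with (11) and $\epsilon\le\delta$, this gives $|F_1|\le CB$.

To bound $F_2$, write $W\le C_1x+(W-C_1x)_+$ and use (11) and $u_1\le u_2$. We get

$$|F_2|\le C_1d\delta\,\mathbf E\Big[\mathbf 1_A\tau\frac{u_1}{u_2}\Big]+Cd\mathrm e^{-x}\mathbf E\vartheta=C_1d\,\mathbf E_m[\tau t_1\gamma]+Cd\mathrm e^{-x}\mathbf E\vartheta ,$$

where $\gamma=\delta\,\mathsf E_2\mathbf 1_A/t_2$, with $\gamma=0$ if $t_2=0$. The definition of $A$ gives $\gamma\le1$. If $g_2\le1/4$, then $t_2\ge1/2$ by (13), and so $\gamma\le2\delta$. Otherwise $\gamma\le16g_2^2$. Hence $t_1\gamma\le h_1+2\delta+16g_2^2\le CH$, and (14) gives $|F_2|\le CB$. Proposition 1 is proved. □

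## 4 Improved estimators under arbitrary spherical noise

Projecting any spherically symmetric vector on a subspace of codimension $\nu$ produces a vector of the kind used to define $\mathcal S_\nu$. This removes the restriction on the radial distribution when the estimators leave some directions unused.

**Corollary 1** *Let $\mathcal E$ be a subspace of dimension $\lceil n/2\rceil$ containing all the $\mathcal D_m$. Suppose that each $\tilde S_m$ depends on $Y$ only through its projection on $\mathcal E$, and that $d_m+x_m\le c_0n/2$. Then there is an estimator which satisfies (4) with*

$$r_m=x_m+\min(d_m,x_m\sqrt{d_m})$$

*simultaneously for all spherically symmetric densities with finite variance.*

*Proof* Apply Theorem 1 in $\mathcal E$ with $\nu=\lfloor n/2\rfloor\ge d_m$. Then add the squared distance from $S$ to $\mathcal E$ to both Euclidean risks. □

Consider now ordered variable selection. Let $\mathcal D_i$ be spanned by the first $i$ vectors of an orthogonal basis, for $1\le i\le c_0n/8$. The weights $x_i=1+3\ln i$ satisfy (3), and Corollary 1 gives the following result.

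**Corollary 2** *Let $\tilde S_i=\Psi_i(P_iY)$, where the $\Psi_i:\mathcal D_i\to\mathcal D_i$ are arbitrary measurable maps. There is an estimator $S^*$ such that, for all $S$ and all spherically symmetric densities with finite variance,*

$$\mathbf E_S\|S^*-S\|_n^2\le\min_i\Big\{\Big(1+\frac{Ci}{n}\Big)\mathbf E_S\|\tilde S_i-S\|_n^2+C\varsigma\frac{\sqrt i\,\ln(\mathrm ei)}{n}\Big\}.$$

*Remark 3* The improved estimators of Fourdrinier and Pergamenshchikov (2007, Sect. 3) have this form. Let $\mathrm{eff}_i(S)$ be the ratio of the risk of $\tilde S_i$ to that of the least squares estimator $P_iY$. The latter risk is at least $\varsigma i/n$, so

$$\frac{\mathbf E_S\|S^*-S\|_n^2}{\mathbf E_S\|P_iY-S\|_n^2}\le\Big(1+\frac{Ci}n\Big)\mathrm{eff}_i(S)+C\frac{\ln(\mathrm ei)}{\sqrt i}.$$

When $i\to\infty$ and $i/n\to0$, the adaptive estimator retains the whole asymptotic gain of $\tilde S_i$ over least squares.

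## 5 Lower bounds

Normal errors belong to every class $\mathcal S_\nu$, so it is enough to consider them. In this section $R(T,S)=\mathbf E_S\|T-S\|^2$, and $P$ is the projector onto a space $\mathcal D$ of dimension $d$.

**Theorem 3** *There are absolute constants $c,d_0>0$ such that the following statements hold.*

*(i) Let $\tilde S_1=PY/3$ and $\tilde S_2=2PY/3$, and let $\alpha,r\ge0$. Suppose that an estimator $T$ satisfies*

$$R(T,S)\le\min_jR(\tilde S_j,S)+\alpha\|P^\perp S\|^2+r$$

*for all $S$, both for $\xi\sim\mathcal N(0,I)$ and for $\xi\sim\mathcal N(0,2I)$. If $r\le d^2/(200n)$, then $\alpha\ge d/(5n)$.*

*(ii) Let $\xi\sim\mathcal N(0,I)$, $d\ge d_0$ and $M\ge2$. There are estimators $\tilde S_1,\dots,\tilde S_M$ with values in $\mathcal D$ such that, for every estimator $T$,*

$$\sup_{S\in\mathcal D}\Big(R(T,S)-\min_jR(\tilde S_j,S)\Big)\ge c\min(d,\sqrt d\ln M).$$

Part (i) shows that the coefficient of order $d_m/n$ in (4) is needed whenever $r_m=o(d_m^2/n)$. For part (ii), take $x_m=\ln(Md)$ and $\nu\ge d$. Then $r_m$ has the order of the lower bound for all $d\le M\le\mathrm e^d$.

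*Proof* (i) Consider two Bayes models. In the first, $S\sim\mathcal N(0,P)$ and $\xi\sim\mathcal N(0,2I)$. In the second, $S\sim\mathcal N(0,2P+P^\perp)$ and $\xi\sim\mathcal N(0,I)$. In both, $Y\sim\mathcal N(0,3P+2P^\perp)$. The posterior means are $V_1=\tilde S_1$ and $V_2=\tilde S_2+P^\perp Y/2$.

Averaging the assumed inequality in the two models gives

$$\mathbf E\|T-V_1\|^2\le r,\qquad\mathbf E\|T-V_2\|^2\le(n-d)/2+\alpha n+r .$$

On the other hand, $\mathbf E\|V_1-V_2\|^2=d/3+(n-d)/2\le n/2$. The Cauchy–Schwarz inequality then gives $\mathbf E\|T-V_2\|^2\ge d/3+(n-d)/2-\sqrt{2nr}$. Thus $d/3\le\alpha n+r+\sqrt{2nr}$, which proves (i).

(ii) We use random coding (Shannon 1957) and the approximation of output distributions (Han and Verdú 1993). For priors on $\mathcal D$, the vector $P^\perp Y$ is independent of $(S,PY)$, so we work in $\mathbb R^d$. By repeating estimators we may assume $\ln M\le\sqrt d$.

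Let $N=\lceil2^{d/2}\rceil$, and draw independent points $X_{jl}\sim\mathcal N(0,I_d)$ for $j\le M$ and $l\le N$. Let $X$ be a uniformly chosen point among them, let $J$ be its first index, and put $Y_s=\sqrt sX+\xi$. Write $\phi_t$ for the density of $\mathcal N(0,tI_d)$ and

$$\iota_s(z,y)=\ln\frac{\phi_1(y-\sqrt sz)}{\phi_{1+s}(y)}.$$

The variable $\iota_s=\iota_s(X,Y_s)$ has mean $\frac d2\ln(1+s)$ and variance $ds/(1+s)\le d$. Put $s_\pm=1\pm\Lambda/\sqrt d$, with $\Lambda$ a large constant.

At $s_+$, estimate $X$ by a point $X_{jl}$ for which $\iota_{s_+}(X_{jl},Y_{s_+})>\ln(MN)+\sqrt d$. By Markov's inequality and a union bound, the error probability, averaged over the points, is at most

$$\mathbf P\big(\iota_{s_+}\le\ln(MN)+\sqrt d\big)+\mathrm e^{-\sqrt d}.$$

At $s_-$, truncate the likelihood ratios at $N\mathrm e^{-\sqrt d}$ and bound the variance of their average over $l$. This shows that the expected $L^1$ distance between $\phi_{1+s_-}$ and the density of $Y_{s_-}$, given the points and $J=j$, is at most

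$$2\,\mathbf P\big(\iota_{s_-}>\ln N-\sqrt d\big)+\mathrm e^{-\sqrt d/2}.$$

By Chebyshev's inequality, both bounds are at most $C\Lambda^{-2}+\mathrm e^{-\sqrt d/2}$. Given a small $\varepsilon>0$, choose $\Lambda$ and then $d_0\ge4\Lambda^2$ large. We can then fix the points so that both the error probability and the average over $j$ of the distances are at most $\varepsilon$.

Let $\mathsf I$ denote mutual information and $\mathsf h$ the binary entropy. Fano's inequality gives

$$\mathsf I(J;Y_{s_+})\ge(1-\varepsilon)\ln M-\mathsf h(\varepsilon).$$

The variable $Y_{s_-}$ can be coupled with a variable independent of $J$ so that they differ with probability at most $\varepsilon$. Hence

$$\mathsf I(J;Y_{s_-})\le\varepsilon\ln M+\mathsf h(\varepsilon).$$

For a small absolute $\varepsilon$, the two informations differ by at least $\frac12\ln M$.

Guo et al. (2005) proved that $\frac{\mathrm d}{\mathrm ds}\mathsf I(X;Y_s)=\frac12\mathbf E\|X-\mathbf E[X\mid Y_s]\|^2$ for every square integrable $X$. Apply this with and without conditioning on $J$, and use $\mathsf I(J;Y_s)=\mathsf I(X;Y_s)-\mathsf I(X;Y_s\mid J)$. We find $s\in[s_-,s_+]$ such that

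$$\mathbf E\|X-\mathbf E[X\mid Y_s]\|^2-\mathbf E\|X-\mathbf E[X\mid Y_s,J]\|^2\ge\frac{\sqrt d\ln M}{2\Lambda}.$$

Take $\tilde S_j(y)=\sqrt s\,\mathbf E[X\mid Y_s=y,J=j]$ and average over $S=\sqrt sX$. Since $s\ge1/2$, this proves (ii). □

*Remark 4* No rule which sees only $Y$ and the values $\tilde S_m(Y)$, such as the penalized contrast behind (2), can have a remainder $o(d_m)$ for all families of estimators. Let $S$ and $V$ be independent $\mathcal N(0,P)$ vectors, let $\xi\sim\mathcal N(0,I)$, and put $S'=PY/2+V/\sqrt2$. Given $Y$, the vectors $S$ and $S'$ are independent and identically distributed. If they are presented in random order, every rule has Bayes risk at least $\mathbf E\|S-S'\|^2/4=d/4$. For fixed $(S,V)$, however, they are the values of two estimators, one of which has zero risk.

## 6 Conclusions

Theorem 1 gives an oracle inequality for arbitrary estimators under spherically symmetric errors with unknown radial distribution and finite variance. Its leading constant tends to one when $(d_m+x_m)/n\to0$. For variance mixtures and Kotz distributions, and for all spherical densities in the setting of Corollary 1, the remainder involves the square root of the dimension of the model under comparison.

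The result is an existence theorem. The estimator uses the maps $\tilde S_m$ themselves, as Remark 4 shows it must, and it need not coincide with any one of them. We have not given an efficient algorithm or numerical values of the constants. We also leave open whether the dependence on $\nu$ is optimal when $\nu<d_m$ and the estimators use all the coordinates.

## 7 Appendix

### 7.1 A minimax lemma

**Lemma 3** *To each $\theta$ in a set $\Theta$, attach a vector $S_\theta\in\mathbb R^n$, a Lebesgue density $f_\theta$ of $Y$ and a bound $B_\theta\in[0,\infty]$. Suppose that, for every finitely supported prior, the posterior mean has Bayes risk at most the prior mean of $B_\theta$. Then there is an estimator $S^*$ such that*

$$R(S^*,\theta):=\int\|S^*-S_\theta\|^2f_\theta\le B_\theta\qquad\text{for all }\theta\in\Theta .$$

*Proof* Discard the $\theta$ with $B_\theta=\infty$. Choose a sequence $(\theta_i)$ whose triples $(S_\theta,f_\theta,B_\theta)$ are dense in the set of all such triples, viewed in the separable space $\mathbb R^n\times L^1\times\mathbb R$.

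Fix $k$. Consider the set of $z\in\mathbb R^k$ for which some bounded estimator $T$ satisfies $R(T,\theta_i)-B_{\theta_i}\le z_i$ for all $i\le k$. This set is convex. If it did not meet $(-\infty,1/k)^k$, a separating hyperplane would give a prior on $\theta_1,\dots,\theta_k$ under which every bounded estimator exceeds the mean bound by at least $1/k$. This is impossible, because the posterior mean is bounded. So there is $T_k$ with $R(T_k,\theta_i)\le B_{\theta_i}+1/k$ for all $i\le k$.

By a diagonal argument, a subsequence of $(T_k)$ converges weakly in $L^2((f_{\theta_1}+\dots+f_{\theta_j})\,\mathrm dy)$ for every $j$. The limits are compatible and define a measurable $S^*$, which we set to zero where all the $f_{\theta_i}$ vanish. Weak lower semicontinuity gives $R(S^*,\theta_i)\le B_{\theta_i}$ for all $i$.

For a general $\theta$, approximate its triple by those of the $\theta_i$, with almost everywhere convergence of the densities, and apply Fatou's lemma. □

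### 7.2 Some properties of the projected uniform distribution

Write $|\cdot|_p$ for the $L^p$ norm of a random variable.

**Lemma 4** *Let $\eta$ be as in Sect. 2.3, and let $Q$ be an orthogonal projector of rank $k\ge1$. Then:*

*(a) $\mathbf P(\|Q\eta\|^2>C(k+z))\le C\mathrm e^{-z}$ for $z\ge0$.*

*(b) $\mathbf P(\|Q\eta\|^2<k/4)\le C\mathrm e^{-k/C}$.*

*(c) $\big|\|Q\eta\|^2-k\big|_p\le C(\sqrt{kp}+p)$ for $p\ge1$.*

*(d) If $\nu\ge256$, the density $\varphi$ of $\eta$ has gradient $-\omega(z)z\,\varphi(z)$ and Hessian $(\tilde\omega(z)zz'-\omega(z)I)\varphi(z)$, where*

$$|\omega(\eta)-1|_p+|\tilde\omega(\eta)-1|_p\le C\sqrt{p/\nu}\qquad\text{for }1\le p\le\sqrt\nu .$$

*Proof* Put $N=n+\nu$. Let $kV_k$ be the squared norm of a rank $k$ projection of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$. Lemma 2.2 of Dasgupta and Gupta (2003) states that $(s\mathrm e^{1-s})^{k/2}$ bounds $\mathbf P(V_k\le s)$ for $s<1$ and $\mathbf P(V_k\ge s)$ for $s>1$. Since $s-1-\ln s\ge C^{-1}\min(|s-1|,|s-1|^2)$, statements (a)–(c) follow.

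The density $\varphi$ is proportional to $(N-\|z\|^2)_+^{\nu/2-1}$. With $V_\nu=(N-\|\eta\|^2)/\nu$, differentiation gives

$$\omega=\frac{1-2/\nu}{V_\nu},\qquad\tilde\omega=\frac{\nu-4}{\nu-2}\,\omega^2 .$$

The same tail bounds give $\mathbf P(1/V_\nu>\mathrm et)\le t^{-\nu/2}$ for $t\ge1$. Hence $|1/V_\nu|_p\le C$ and $|V_\nu-1|_p\le C\sqrt{p/\nu}$ for $1\le p\le\nu/4$. As $4\sqrt\nu\le\nu/4$, Hölder's inequality proves (d). □

### 7.3 The Kotz distribution

Let $\eta$ have density proportional to $\|z\|^{2q}\mathrm e^{-\|z\|^2/2}$, with $q\ge0$. Its likelihood ratio with respect to $\mathcal N(0,I)$ has a second moment bounded in terms of $q$ alone. By the Cauchy–Schwarz inequality, statements (a)–(c) of Lemma 4 follow from their Gaussian versions, with constants depending on $q$.

Here $\omega=1-2q\|z\|^{-2}$ and $\tilde\omega=\omega^2-4q\|z\|^{-4}$. Since $\|\eta\|^2$ is chi-squared with $n+2q$ degrees of freedom, $\big|\|\eta\|^{-2}\big|_p\le C/n$ for $1\le p\le n/4$. Thus (d) holds with $\nu=n$.

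The proof of Theorem 1 uses only Lemma 4, the symmetry of $\eta$ and (20). It therefore applies with $\vartheta=\sigma^2\le\varsigma$, which proves Remark 2.

### 7.4 Proof of (20)

On each affine space $y+\mathcal D_m$, the function $\tau$ is constant, and $u_1\le u_2$ are nonnegative $C^2$ functions with compact support. In the Kotz case they are smooth with Gaussian decay on almost every such space.

For $\lambda>0$ put $\ell_\lambda=\ln\frac{u_2+\lambda}{u_1+\lambda}$. Ordinary integration by parts on the affine space gives

$$-\int\langle\nabla u_1,\nabla\ell_\lambda\rangle=\int\ell_\lambda\Delta u_1,\qquad\int\mathrm e^{-\ell_\lambda}\langle\nabla u_2,\nabla\ell_\lambda\rangle=\int\mathrm e^{-\ell_\lambda}\Delta u_2 .$$

Multiply by $\tau$, integrate over $P^\perp y$ and let $\lambda\downarrow0$. Note that $\nabla u_i$ and $\Delta u_i$ vanish where $u_i$ does.

The integrands on the left are dominated by a constant times

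$$\sum_i\tau\frac{\|\nabla u_i\|^2}{u_i}\le\delta^{-1}\sum_if_i\,\mathsf E_i\big[\vartheta\omega^2\|P\eta\|^2\big],$$

which is integrable. On the right we use $0\le\ell_\lambda\le\ell$ and $\mathrm e^{-\ell_\lambda}\le1$. The bound for $F_1$ in Sect. 3 shows that $\mathbf E_m[\mathbf 1_A\tau|\chi|\ell]<\infty$, and $\mathbf E[\mathbf 1_A\tau|\chi|]\le\delta^{-1}\mathbf E[\vartheta|\chi|]<\infty$. All the integrands tend to zero on $\{u_1=0\}$. Dominated convergence gives (20). □
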